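# Exact Bahadur–Kiefer laws for minimum volume sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polonik (1997) showed that, at regular levels, the Bahadur–Kiefer remainder of the volume process of minimum volume sets is $O_P(n^{-1/6+\varepsilon})$ for VC-classes containing the level sets of the density. We study its exact size on an interval of levels, under a margin condition with exponent one and a condition of Csörgő–Révész type. Multiplied by $n^{1/6}(\log n)^{-2/3}$, the supremum of the remainder almost surely has all its limit points between $(3\kappa_*)^{1/3}/4$ and $(3\kappa^*)^{1/3}/4$, where $\kappa_*\le\kappa^*$ measure the stability of the level sets within the class. If these constants are equal and positive, then the supremum, centred at one of its quantiles and rescaled, also has a Gumbel limit. For smooth densities and compact intervals of non-critical levels we verify this for intervals, balls and ellipsoids, and find the largest constant over all VC-classes. For minimum volume ellipses of a bivariate normal sample both laws hold on the whole range $0<\alpha<1$, with almost sure limit $(3/(4\pi^2))^{1/3}$.

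*Keywords:* Bahadur–Kiefer approximation; Cube root asymptotics; Ehrhard's inequality; Gumbel distribution; Minimum volume ellipsoid; Shorth

## 1. Introduction

This paper determines the size of the error made when the volume process of minimum volume sets (MV-sets) is replaced by the empirical process.

Let $X_1,X_2,\dots$ be independent observations in $\mathbb R^d$ with law $F$ and Lebesgue density $f$. Write $F_n$ for the empirical measure and $\nu_n=n^{1/2}(F_n-F)$. For a class $\mathbb C$ of Borel sets and $0<\alpha<1$ put
$$V(\alpha)=\inf\{\mathrm{Leb}(C):C\in\mathbb C,\ F(C)\ge\alpha\},\tag{1.1}$$
and define $V_n(\alpha)$ in the same way with $F_n$. We assume that $\mathbb C$ contains the level sets of $f$. The infimum in (1.1) is then attained by the level set $Q(\alpha)=\{f\ge\mu_\alpha\}$ of mass $\alpha$, and $V'(\alpha)=1/\mu_\alpha$ wherever $\mu$ is continuous. A set attaining $V_n(\alpha)$ is denoted by $Q_n(\alpha)$. The volume process, a generalized quantile process in the sense of Einmahl and Mason (1992), and its Bahadur–Kiefer remainder are
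$$q_n(\alpha)=n^{1/2}\mu_\alpha(V_n(\alpha)-V(\alpha)),\qquad R_n(\alpha)=q_n(\alpha)+\nu_n(Q(\alpha)).\tag{1.2}$$
For a set $A$ of levels we write $\|R_n\|_A=\sup_{\alpha\in A}|R_n(\alpha)|$. Sets are compared by $d_F(C,C')=F(C\Delta C')$.

For VC-classes and regular levels, Polonik (1997, Theorems 3.1 and 4.1) proved that for every $\varepsilon>0$
$$\sup_{\alpha\in A}d_F(Q_n(\alpha),Q(\alpha))=O_P(n^{-1/3+\varepsilon}),\qquad \|R_n\|_A=O_P(n^{-1/6+\varepsilon}).\tag{1.3}$$
We replace the second bound by limit theorems. Let $A$ be an interval of regular levels, and suppose that the two stability constants of Section 3 have a common value $\kappa>0$. Then
$$\frac{n^{1/6}}{(\log n)^{2/3}}\|R_n\|_A\to\frac{(3\kappa)^{1/3}}4\quad\text{a.s.},\tag{1.4}$$
and, with $m_n$ the $e^{-1}$-quantile of $\|R_n\|_A$,
$$P\Big(\frac{\log n}2\Big(\frac{\|R_n\|_A}{m_n}-1\Big)\le x\Big)\to\exp(-e^{-x}).\tag{1.5}$$
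The first supremum in (1.3) then has exact order $(\log n/n)^{1/3}$. Relations (1.4) and (1.5) are the counterparts for MV-sets of the two laws of Kiefer (1970) for ordinary quantiles.

The following earlier work is closest. For the shortest interval, or shorth, Grübel (1988) proved weak convergence of $q_n$, and Einmahl and Geilen (1998) gave a strong approximation by a Kiefer process. At one fixed level, cube root limits are known for the shorth (Andrews et al., 1972; Kim and Pollard, 1990), for the MV-ellipsoid (Davies, 1992), and for more general classes of convex sets under geometric conditions (Berthet and Einmahl, 2022). Upper bounds without the $\varepsilon$ of (1.3) are familiar in related problems (Tsybakov, 1997; Massart and Nédélec, 2006). For classification under Tsybakov noise, Hanneke et al. (2026) recently removed the remaining logarithm for all VC-classes. In a different cube root problem, Durot et al. (2012) proved a Gumbel law for the uniform error of Grenander-type estimators. To our knowledge (1.4) and (1.5) are new even for the shorth.

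The proofs need no parametrization of $\mathbb C$ and no limiting process. The usual route to a Gumbel law goes through exact tail asymptotics and Pickands constants. Here logarithmic tail bounds suffice, because Ehrhard's inequality allows them to be differentiated.

Section 2 gives the assumptions and preliminary upper bounds. The main results are in Section 3. In Section 4 the constant $\kappa$ is computed for the classical MV-sets. All proofs are collected in Section 5.

## 2. Rates of convergence of $Q_n(\alpha)$

The letter $K$ denotes finite constants which do not depend on $n$ and may change from line to line. VC-classes are assumed to be image admissible Suslin, as are all examples below. Where necessary, $P$ is outer probability. Statements about $Q_n(\alpha)$ presuppose that these sets exist, and hold for every choice of them. Sets of infinite volume play no role and are omitted from $\mathbb C$.

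Put $H(\mu)=F\{f\ge\mu\}$ and fix $A\subset(0,1)$.

**(A1)** $f$ is bounded and $H$ is continuous. With $\mu_\alpha=\min\{\mu:H(\mu)=\alpha\}$, the sets $Q(\alpha)=\{f\ge\mu_\alpha\}$, $0<\alpha<1$, belong to $\mathbb C$.

**(A2)** For some $0<\gamma\le1$ we have $F\{|1-\mu_\alpha/f|<\eta\}\le K\eta^\gamma$ for all $\alpha\in A$ and $\eta>0$.

**(A3)** There are $c,\varepsilon_0>0$ such that for $\alpha\in A$ and $t\in(0,1)$ with $|t-\alpha|\le\varepsilon_0$,
$$\Big|\log\frac{\mu_\alpha}{\mu_t}\Big|\le c\,\Big|\log\frac{t(1-\alpha)}{\alpha(1-t)}\Big|.$$

Since $f$ is bounded, (A2) follows from the margin condition (3.1) of Polonik (1997). The case $\gamma=1$ is that of *regular levels*. Condition (A3) follows from his condition (3.5) by integration. It also follows from conditions (i) and (ii) of his Theorem 3.1.

Let $U=H\circ f$. Under (A1) we have $Q(t)=\{U\le t\}$, the variable $U(X_1)$ is uniform on $(0,1)$, and $f=\mu_U$ $F$-a.s. Hence $V(t)=\int_0^t\mu_s^{-1}ds$.

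**Theorem 2.1.** *Assume (A1)–(A3). Then*
$$\sup_{\alpha\in A}d_F(Q_n(\alpha),Q(\alpha))=O_P(a_n^{\gamma}),\qquad\|R_n\|_A=O_P(n^{1/2}a_n^{1+\gamma})$$
*in each of the following cases.*

(a) *$\mathbb C$ is a VC-class and $a_n=(\log(2N_n)/n)^{1/(2+\gamma)}$, where $N_n$ is the least number of intervals of length $n^{-\gamma/(2+\gamma)}$ which cover $A$. With $\log n$ in place of $\log(2N_n)$ the bounds hold almost surely.*

(b) *The metric entropy with inclusion of $\mathbb C$ for $d_F$ is at most $K\varepsilon^{-r}$, where $0<r<1$, and $a_n=n^{-1/(2+(1+r)\gamma)}$.*

**Remark.** At a single regular level, (a) gives the rate $n^{-1/3}$, as expected in Remark (iii) after Theorem 3.1 of Polonik (1997). This is the level set counterpart of the theorem of Hanneke et al. (2026), to whom we also credit the idea of splitting the sample space according to the size of the margin. The rest of the proof is the usual peeling argument. We include Theorem 2.1 as preparation for Section 3.

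The splitting is expressed by the next lemma. Put $\theta=\gamma/(1+\gamma)$, $g_{\alpha,C}=1_C-1_{Q(\alpha)}$ and
$$D(\alpha,C)=\int_{C\Delta Q(\alpha)}|f-\mu_\alpha|\,dx=\alpha-F(C)+\mu_\alpha(\mathrm{Leb}(C)-V(\alpha)).\tag{2.1}$$
For $A'\subset A$ let $\mathcal G(A',u)=\{g_{\alpha,C}:\alpha\in A',\ C\in\mathbb C,\ D(\alpha,C)\le u\}$.

**Lemma 2.2.** *Assume (A1) and (A2). For $\alpha\in A$, $C\in\mathbb C$ and $w>0$,*
$$F\big((C\Delta Q(\alpha))\cap\{|U-\alpha|>w\}\big)\le KD(\alpha,C)w^{-1/\gamma},\qquad d_F(C,Q(\alpha))\le KD(\alpha,C)^\theta.\tag{2.2}$$
*Let $\mathbb C$ be a VC-class and let $A'$ be covered by $N$ intervals of length $u^\theta$. Then, for $0<\varepsilon\le1$, the class $\mathcal G(A',u)$ is covered by $N(K/\varepsilon)^K$ balls of radius $\varepsilon u^\theta$ in $L^1(F)$.*

Thus a set which competes with $Q(\alpha)$ differs from it mainly in a thin shell around $\{f=\mu_\alpha\}$. Distant levels use disjoint shells, and this is the source of the extreme value behaviour below.

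## 3. Exact Bahadur–Kiefer laws for $q_n$

From now on $A\subset(0,1)$ is a non-degenerate interval, possibly all of $(0,1)$, and $\partial A$ is the set of its endpoints. Define
$$s(t,u)=\sup\{d_F(C,Q(t)):C\in\mathbb C,\ \mathrm{Leb}(C)=V(t),\ F(C)\ge t-u\}.$$
This is how far one can move away from $Q(t)$ within $\mathbb C$, keeping the volume fixed and losing at most mass $u$. Put
$$\kappa(t)=\liminf_{u\downarrow0}\frac{s(t,u)^2}u,\qquad\kappa_*=\operatorname*{ess\,sup}_{t\in A}\kappa(t),$$
$$\kappa^*=\lim_{\eta\downarrow0}\ \sup\Big\{\frac{s(t,u)^2}u:t\in A,\ 0<u\le\eta\,\mathrm{dist}(t,\partial A)^2\Big\}.$$
The essential supremum refers to outer Lebesgue measure. If $\gamma=1$, then $0\le\kappa_*\le\kappa^*<\infty$ by (2.2).

**Theorem 3.1.** *Let $\mathbb C$ be a VC-class and assume (A1)–(A3) with $\gamma=1$. Then almost surely*
$$\frac{(3\kappa_*)^{1/3}}4\le\liminf_{n\to\infty}\frac{n^{1/6}\|R_n\|_A}{(\log n)^{2/3}}\le\limsup_{n\to\infty}\frac{n^{1/6}\|R_n\|_A}{(\log n)^{2/3}}\le\frac{(3\kappa^*)^{1/3}}4 .$$
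*If $\kappa_*>0$, then almost surely $(n/\log n)^{1/3}\sup_{\alpha\in A}d_F(Q_n(\alpha),Q(\alpha))$ has a positive lower limit and a finite upper limit.*

**Theorem 3.2.** *Assume in addition that $\kappa_*=\kappa^*=\kappa>0$, and let $m_n$ be the $e^{-1}$-quantile of $\|R_n\|_A$. Then $m_n\sim\frac14(3\kappa)^{1/3}n^{-1/6}(\log n)^{2/3}$, and (1.5) holds for every real $x$.*

**Remarks.** (i) The factor $\frac12\log n$ in (1.5) does not depend on $f$, $\mathbb C$ or $d$.

(ii) The large values of the remainder are negative. By Lemma 5.2, its positive part is $O(n^{-1/4}(\log n)^{3/4})$ a.s., uniformly on $A$.

(iii) We compute the centring $m_n$ only to first order. No exact law is claimed for $\gamma<1$ or for classes which are not VC.

The constant in Theorem 3.1 stays bounded however large the VC-index is.

**Corollary 3.3.** *Let $\mathbb C$ be a VC-class satisfying (A1), and let $A$ be compact. Suppose that $t\mapsto\mu_t$ has a continuous negative derivative in a neighbourhood of $A$, and put $\psi(t)=\mu_t/|\mu_t'|$. Then (A2) with $\gamma=1$ and (A3) hold, and $\kappa^*\le4\max_A\psi$. Consequently*
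$$\limsup_{n\to\infty}\frac{n^{1/6}\|R_n\|_A}{(\log n)^{2/3}}\le\frac14\big(12\max_A\psi\big)^{1/3}\quad a.s.$$
*If $\mathbb C$ contains the sets $Q(t_1)\cup(Q(t_3)\setminus Q(t_2))$, $t_1<t_2<t_3$, then $\kappa_*=\kappa^*=4\max_A\psi$, and this bound is the almost sure limit.*

## 4. Intervals, balls and ellipsoids

Let $\mathbb C$ be the class of closed balls or of closed ellipsoids, degenerate ones included. For $d=1$ both are the class of compact intervals. Let $\zeta$ be uniform on the unit sphere. Let $\mathcal H$ consist of the non-zero functions
$$h(z)=\langle b,z\rangle+\langle\Theta z,z\rangle$$
on the sphere, where $b\in\mathbb R^d$ and $\Theta$ is symmetric with trace zero. For balls we require $\Theta=0$.

Let $T_t$ be the affine map with symmetric positive definite linear part which takes the unit ball onto $Q(t)$. Put $p_t(z)=-\frac{\partial}{\partial\rho}f(T_t(\rho z))\big|_{\rho=1}$.

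**Proposition 4.1.** *Assume (A1) for this class and let $A$ be compact. Suppose that $f$ is continuously differentiable, with $\operatorname{grad}f\ne0$ on $\{f=\mu_t\}$ for $t\in A$. Then Theorems 3.1 and 3.2 apply, with $\kappa_*=\kappa^*=\max_A\kappa(t)>0$ and*
$$\kappa(t)=2d\,V(t)\mu_t^2\,\max_{h\in\mathcal H}\frac{(E|h(\zeta)|)^2}{E[p_t(\zeta)h(\zeta)^2]}.\tag{4.1}$$
*In particular, for the shorth, with $Q(t)=[x_t^-,x_t^+]$,*
$$\frac{n^{1/6}\|R_n\|_A}{(\log n)^{2/3}}\to\frac12\max_{t\in A}\Big(\frac{3\mu_t^2}{|f'(x_t^-)|+|f'(x_t^+)|}\Big)^{1/3}\quad a.s.$$

For normal samples in dimension at least two, no levels have to be excluded.

**Corollary 4.2.** *Let $F$ be a non-singular normal law, $d\ge2$, let $\mathbb C$ be the class of ellipsoids, and let $A=(0,1)$. Then Theorems 3.1 and 3.2 apply with*
$$\kappa_*=\kappa^*=2\tau_d\sup_{y>0}\frac{y^{d/2-1}e^{-y}}{\Gamma(d/2)},\qquad\tau_d=\max_{h\in\mathcal H}\frac{(E|h(\zeta)|)^2}{Eh(\zeta)^2}.$$
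*Moreover $\tau_2=8/\pi^2$, so that in the plane*
$$\frac{n^{1/6}}{(\log n)^{2/3}}\sup_{0<\alpha<1}|q_n(\alpha)+\nu_n(Q(\alpha))|\to\Big(\frac3{4\pi^2}\Big)^{1/3}\quad a.s.$$

**Remarks.** (i) In Corollary 4.2 the law of $R_n$ does not depend on the mean or covariance of $F$. Hence $m_n$ depends only on $n$ and $d$.

(ii) Consider Proposition 4.1 for $d=1$, and let $\mathbb D$ be the class of unions of at most three intervals. Here $\psi(t)=\mu_t^2(|f'(x_t^-)|^{-1}+|f'(x_t^+)|^{-1})$. The constant $\kappa$ is therefore at most $2\max_A\psi$ for intervals, while for $\mathbb D$ it equals $4\max_A\psi$. By the triangle inequality, $\sup_A(V_{n,\mathbb C}-V_{n,\mathbb D})$ has exact almost sure order $(\log n/n)^{2/3}$. This is the unscaled form of the test statistic for multimodality in Polonik (1997, Section 5), where the bound $O_P(n^{-2/3+\varepsilon})$ is obtained.

## 5. Proofs

**Proof of Lemma 2.2.** Suppose that $f(x)>0$ and $|U(x)-\alpha|>w$. The points $y$ with $U(y)$ strictly between $\alpha$ and $U(x)$ have total mass exceeding $w$. For each of them $f(y)$ lies strictly between $\mu_\alpha$ and $f(x)$. So (A2) gives $w\le K|1-\mu_\alpha/f(x)|^\gamma$. Since
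$$D(\alpha,C)\ge\int_{C\Delta Q(\alpha)}|1-\mu_\alpha/f|\,dF,$$
the first inequality in (2.2) follows. For the second, add $F\{|U-\alpha|\le w\}\le2w$ and optimize in $w$.

Now consider the levels in one covering interval $I$. Take $w=K_1u^\theta\varepsilon^{-\gamma}$ and $S=\{\mathrm{dist}(U,I)\le w\}$. If $K_1$ is large, all the functions concerned have $L^1(F)$-norm at most $\varepsilon u^\theta/4$ outside $S$. Also $F(S)\le Ku^\theta\varepsilon^{-\gamma}$. Under any probability measure, a VC-class is covered by $(K/\eta)^K$ balls of $L^1$-radius $\eta\le1$ (Dudley, 1978). Apply this under $F(\cdot\mid S)$, to both $C$ and $Q(\alpha)$, with $\eta$ a small multiple of $\varepsilon^{1+\gamma}$. □

Throughout the rest of the section $n$ is large and $L=\log n$. Let $\mathbb B$ be the class of Boolean combinations of four sets from $\mathbb C$ and one set $\{U\in I\}$, with $I$ an interval. For Theorem 2.1(b), use only the sets $\{U\in I\}$ and their complements. In both cases $\mathbb B$ is a VC-class.

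Let $\Omega_n$ be the event that the $U(X_i)$, $i\le n$, are distinct and lie in $(0,1-1/(nL^2)]$, and that
$$\Big|\sum_{m<i\le n}(1_B(X_i)-F(B))\Big|\le K\big(\sqrt{(n-m)F(B)L}+L\big)\quad\text{for all }B\in\mathbb B,\ 0\le m<n.\tag{5.1}$$
By the Vapnik–Chervonenkis inequalities for relative deviations (Boucheron et al., 2005, Theorem 5.1), $K$ can be chosen so that, for each $m$, (5.1) fails with probability at most $n^{-3}$. Also $\sum_{i\ge2}1/(i\log^2i)<\infty$. By the Borel–Cantelli lemma, almost surely $\Omega_n$ occurs for all large $n$.

**Lemma 5.1.** *Let $\mathbb C$ be a VC-class and assume (A1), (A2). Let $u\ge n^{-1/(2-\theta)}$, and let $A'\subset A$ be covered by $N\le n$ intervals of length $u^\theta$. Let $\mathcal G\subset\mathcal G(A',u)$ and $\sigma^2\ge\sup_{\mathcal G}Fg^2$. For $x>0$, on $\Omega_n$ and outside an event of probability $e^{-x}$,*
$$\sup_{g\in\mathcal G}(F_n-F)g\le\sqrt{2\sigma^2x/n}+K\sqrt{u^\theta\log(2N)/n}+3x/n.\tag{5.2}$$
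*Let $W$ be the isonormal Gaussian process on $L^2(F)$. If $\mathcal G$ is finite and $S$ is a Borel set, then $\max_{\mathcal G}n^{-1/2}W(g1_S)$ obeys the same bound with probability at least $1-e^{-x}$.*

**Proof.** By Lemma 2.2 there are $2^{-j}u^\theta$-nets $\mathcal G_j\subset\mathcal G$ in $L^1(F)$ with $\log|\mathcal G_j|\le K(j+\log2N)$. Let $J=\lceil\log_2(nu^\theta)\rceil$, and note that $nu^\theta\ge n^{2/3}$. In the chain from $0$ through $\mathcal G_0,\dots,\mathcal G_J$, the links at step $j$ are bounded by 2 and have variance at most $K2^{-j}u^\theta$. For $Z=\max_{\mathcal G_J}(F_n-F)g$, Bernstein's inequality therefore gives
$$EZ\le K\sum_{j=0}^J\Big(\sqrt{\frac{2^{-j}u^\theta(j+\log2N)}n}+\frac{j+\log2N}n\Big)\le K\sqrt{\frac{u^\theta\log2N}n}.$$
For functions bounded by 1, the inequality of Bousquet (2002) implies
$$P\big(Z>2EZ+\sqrt{2\sigma^2x/n}+3x/n\big)\le e^{-x}.$$
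On $\Omega_n$, passing from $\mathcal G_J$ to $\mathcal G$ costs at most $KL/n$, which is absorbed in the middle term of (5.2).

In the Gaussian case we have $F((g-g')^21_S)\le2F|g-g'|$. Chaining gives the same bound for the expectation, and Gaussian concentration completes the proof. □

Let $G_n(t)=F_n(Q(t))$, which is a uniform empirical distribution function. Put $\rho_n=(L/n)^{3/4}$ and
$$Y_n(\alpha,C)=(F_n-F)g_{\alpha,C}-D(\alpha,C),$$
$$\Delta_n(\alpha,C)=\mu_\alpha(\mathrm{Leb}(C)-V(\alpha))+G_n(\alpha)-\alpha.$$
Then $n^{-1/2}R_n(\alpha)$ is the infimum of $\Delta_n(\alpha,C)$ over the sets $C\in\mathbb C$ with $F_n(C)\ge\alpha$. By (2.1),
$$\Delta_n(\alpha,C)=-Y_n(\alpha,C)+(F_n(C)-\alpha).\tag{5.3}$$
If $\mathrm{Leb}(C)=V(t)$, then $D(t,C)=t-F(C)$ and $Y_n(t,C)=F_n(C)-G_n(t)$. In that case
$$\Delta_n(\alpha,C)=-Y_n(t,C)+(F_n(C)-\alpha)+e(\alpha,t)-\big[(G_n(t)-t)-(G_n(\alpha)-\alpha)\big],\tag{5.4}$$
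where $e(\alpha,t)=\int_\alpha^t(\mu_\alpha/\mu_s-1)\,ds\ge0$. On $\Omega_n$ the square bracket is $O(\rho_n)$ whenever $|t-\alpha|\le K\sqrt{L/n}$. For $\alpha\in A$, (A3) gives
$$e(\alpha,t)\le\frac{K(t-\alpha)^2}{\alpha(1-\alpha)}\qquad\text{if }|t-\alpha|\le\min\{\varepsilon_0,\alpha(1-\alpha)/2\}.\tag{5.5}$$

**Lemma 5.2.** *Assume (A1)–(A3). On $\Omega_n$, for all $\alpha\in A$,*
$$-\sup_{C\in\mathbb C}Y_n(\alpha,C)\le n^{-1/2}R_n(\alpha)\le K\rho_n,\qquad Y_n(\alpha,Q_n(\alpha))\ge-n^{-1/2}R_n(\alpha).$$

**Proof.** The first and last inequalities follow from (5.3). For the remaining one we argue as Csörgő and Révész (1978). Let $\xi=G_n^{-1}(\alpha)$, so that $0\le G_n(\xi)-\alpha\le1/n$. Apply (5.1) to $Q(\xi)$ and its complement, and use $\xi(1-\xi)\le\alpha(1-\alpha)+|\xi-\alpha|$. This gives
$$|\xi-\alpha|\le K\big(\sqrt{\alpha(1-\alpha)L/n}+L/n\big).\tag{5.6}$$
By (5.4) with $C=Q(\xi)$, it suffices to show $e(\alpha,\xi)\le K\rho_n$.

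If $|\xi-\alpha|\le\alpha(1-\alpha)/2$, then (5.5) and (5.6) give $e(\alpha,\xi)\le KL/n$. Otherwise (5.6) shows that both $|\xi-\alpha|$ and $\alpha(1-\alpha)$ are at most $KL/n$. Let $s$ lie between $\alpha$ and $\xi$. If $s\le\alpha$, then $\mu_\alpha/\mu_s\le1$. If $\alpha$ is close to 0, the ratio is at most $\sup f/\mu_{1/2}$. If $\alpha$ is close to 1 and $s>\alpha$, it is at most $KL^{3c}$, by (A3) and $1-\xi\ge1/(nL^2)$. Hence $e(\alpha,\xi)\le KL^{3c+1}/n$. □

**Proof of Theorem 2.1.** (a) Let $A'\subset A$ be covered by $N\le n$ intervals of length $n^{-\gamma/(2+\gamma)}$, and let $1\le x\le2L$. Put
$$u_*=K_1\Big(\frac{x+\log2N}n\Big)^{1/(2-\theta)},\qquad\text{where }\frac1{2-\theta}=\frac{1+\gamma}{2+\gamma}.$$
For $k=0,1,\dots$ apply Lemma 5.1 to $\mathcal G(A',u)$, with $u=2^ku_*$, $\sigma^2=Ku^\theta$, and $x+k+1$ in place of $x$. If $K_1$ is a large constant, the right side of (5.2) is at most $u/4$ for every $k$. So on $\Omega_n$, outside an event of probability $e^{-x}$,
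$$(F_n-F)g_{\alpha,C}\le\tfrac12\max\{D(\alpha,C),u_*\}\qquad\text{for all }\alpha\in A',\ C\in\mathbb C.\tag{5.7}$$
Then $Y_n(\alpha,C)\le u_*/2$ for all these pairs, and $Y_n(\alpha,C)\ge-u_*/2$ implies $D(\alpha,C)\le u_*$.

Take $A'=A$. Since $\rho_n=o(u_*)$, Lemma 5.2 and (2.2) yield $\|R_n\|_A\le n^{1/2}u_*$ and $d_F(Q_n(\alpha),Q(\alpha))\le Ku_*^\theta$. A large fixed $x$ gives the bounds in probability, and $x=2L$ gives the almost sure bounds.

(b) The $L^2(F)$ bracketing entropy of $\mathcal G(A,u)$ is at most $K\varepsilon^{-2r}$. For such a class, with $|g|\le1$ and $Fg^2<\sigma^2$, Lemma 3.4.2 of van der Vaart and Wellner (1996) gives
$$E^*\sup|\nu_n(g)|\le K\sigma^{1-r}(1+n^{-1/2}\sigma^{-1-r}).$$
Take $\sigma^2=Ku^\theta$ with $u\ge a_n^{1+\gamma}$. The last factor is then bounded. By Markov's inequality,
$$P\Big(\sup_{\mathcal G(A,u)}(F_n-F)g>u/4\Big)\le K\big(a_n^{1+\gamma}/u\big)^{1-\theta(1-r)/2}.$$
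Sum this over $u=2^ku_*$, with $u_*=K_1a_n^{1+\gamma}$. For large $K_1$, (5.7) holds with probability close to 1, and we conclude as in (a). □

We now work under the assumptions of Theorem 3.1, so $\theta=1/2$. Put
$$\delta=\delta_n=(L/n)^{1/3},\qquad w_n=\delta L^4,\qquad A(w)=\{t\in A:\mathrm{dist}(t,\partial A)\ge w\}.$$
Note that $\sqrt{\delta L/n}=\delta^2$ and $n^{1/2}\delta^2=n^{-1/6}L^{2/3}$. For a set $\mathcal P\subset A\times\mathbb C$ let $M_n(\mathcal P)=\max\{0,\sup_{\mathcal P}Y_n\}$.

By (5.7) with $x=2L$, there is a constant $K_0$ with the following property. Almost surely, for large $n$,
$$Y_n(\alpha,C)<0\quad\text{whenever }\alpha\in A\text{ and }D(\alpha,C)>K_0\delta^2.\tag{5.8}$$
Such pairs can therefore be omitted from $M_n$.

The next lemma shows that, away from the endpoints of $A$, each set needs to be compared only with the level set of the same volume. Define
$$\mathcal P(w)=\{(t,C):t\in A(w),\ C\in\mathbb C,\ \mathrm{Leb}(C)=V(t)\},\qquad\mathcal P'(w)=(A\setminus A(2w))\times\mathbb C.$$

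**Lemma 5.3.** *On $\Omega_n$, for all $w\ge w_n$,*
$$M_n(\mathcal P(w))-K\delta^2L^{-4}\le n^{-1/2}\|R_n\|_A\le M_n(\mathcal P(w)\cup\mathcal P'(w))+K\delta^2L^{-4}.$$

**Proof.** We have $\rho_n=o(\delta^2L^{-4})$ and $\sqrt{L/n}=o(w_n)$.

For the upper bound, Lemma 5.2 leaves only $-R_n(\alpha)$ with $\alpha\in A(2w)$ to be estimated. In the infimum defining $R_n(\alpha)$ we may assume $\mathrm{Leb}(C)\le V(\xi)$, where $\xi=G_n^{-1}(\alpha)$. By (5.1), $F(C)\ge\alpha-K\sqrt{L/n}>0$. So $\mathrm{Leb}(C)=V(t)$ for some $t$ with $F(C)\le t\le\xi$. Hence $|t-\alpha|\le K\sqrt{L/n}$ and $(t,C)\in\mathcal P(w)$. Now (5.4) gives $\Delta_n(\alpha,C)\ge-M_n(\mathcal P(w))-K\rho_n$.

For the lower bound, take $(t,C)\in\mathcal P(w)$ with $Y_n(t,C)>0$, and put $\alpha=F_n(C)$. Since $\alpha>G_n(t)$ and $F(C)\le t$, (5.1) gives $|\alpha-t|\le K\sqrt{L/n}$. Thus $\alpha\in A$ and $\alpha(1-\alpha)\ge w/4$. By (5.4) and (5.5),
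$$n^{-1/2}R_n(\alpha)\le\Delta_n(\alpha,C)\le-Y_n(t,C)+K\rho_n+KL/(nw_n).$$
The last term equals $K\delta^2L^{-4}$. □

The constant in Theorem 3.1 comes from the elementary identity
$$\max_{y\ge0}\Big\{(2\lambda/3)^{1/2}(ky)^{1/4}-y\Big\}=\tfrac14(3k\lambda^2)^{1/3},\qquad k,\lambda>0.\tag{5.9}$$

**Proof of Theorem 3.1.**

*Upper bound.* Fix $\varepsilon,\lambda>0$; constants may now depend on them. Let $I$ be an interval of length at most $\delta L^6$. Let $\mathcal P_I$ consist of the pairs $(t,C)\in\mathcal P(w_n)$ with $t\in I$ and $D(t,C)\le K_0\delta^2$. Cut $\mathcal P_I$ into the finitely many slices
$$(y-\varepsilon)\delta^2\le D(t,C)\le y\delta^2,\qquad y=\varepsilon,2\varepsilon,\dots,\lceil K_0/\varepsilon\rceil\varepsilon.$$
Because $\delta^2=o(w_n^2)$, the definition of $\kappa^*$ shows that on such a slice
$$Fg_{t,C}^2\le\sigma^2:=\delta\sqrt{(\kappa^*+\varepsilon)y}.$$
Apply Lemma 5.1 with $u=y\delta^2$, $N\le KL^6$ and $x=\lambda L/3$. The first term of (5.2) equals $\delta^2(2\lambda/3)^{1/2}((\kappa^*+\varepsilon)y)^{1/4}$, and the other two are $o(\delta^2)$. By (5.9), on $\Omega_n$ and outside an event of probability $Kn^{-\lambda/3}$,
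$$M_n(\mathcal P_I)\le\delta^2\Big[\tfrac14\big(3(\kappa^*+\varepsilon)\lambda^2\big)^{1/3}+2\varepsilon\Big].\tag{5.10}$$
Cover $A$ by at most $n^{1/3}$ such intervals and take $\lambda=1+\varepsilon$. The exceptional events have total probability at most $Kn^{-\varepsilon/3}$.

Near the endpoints, use (5.7) with $A'=A\setminus A(2w_n)$, $N\le L^5$ and $x=\sqrt L$. On $\Omega_n$, outside an event of probability $e^{-\sqrt L}$,
$$M_n(\mathcal P'(w_n))\le K(\sqrt L/n)^{2/3}=o(\delta^2).\tag{5.11}$$

Both exceptional probabilities are summable along $n_k=\lceil e^{\sqrt k}\rceil$. In view of (5.8), almost surely $M_n(\mathcal P(w_n)\cup\mathcal P'(w_n))$ obeys the bound (5.10) for $n=n_k$ and all large $k$.

Now let $m=n_k<n<n_{k+1}$, so that $n-m=o(n)$. If $D(\alpha,C)\le K_0\delta_n^2$, then (2.2) and (5.1) give
$$nY_n(\alpha,C)\le mY_m(\alpha,C)+K\big(\sqrt{(n-m)\delta_nL}+L\big)=mY_m(\alpha,C)+o(n\delta_n^2).$$
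By (5.8), $M_n(\mathcal P)\le M_m(\mathcal P)+o(\delta_n^2)$ uniformly in $\mathcal P$. Apply Lemma 5.3 with $w=w_m\ge w_n$, use $\delta_m\sim\delta_n$, and let $\varepsilon\downarrow0$.

*Lower bound.* We may assume $\kappa_*>0$. Fix $0<k<\kappa_*$ and $0<\lambda<1$, and let $y$ be the maximizer in (5.9). By countable subadditivity there are $u_0>0$ and a set $A_0\subset A$, of positive outer measure and at positive distance from $\partial A$, such that $s(t,u)^2>ku$ for $t\in A_0$ and $0<u<u_0$.

Choose $J\ge1/(Kw_n)=n^{1/3-o(1)}$ points $t_j\in A_0$ with mutual distances exceeding $2w_n$. Choose $C_j\in\mathbb C$ with
$$\mathrm{Leb}(C_j)=V(t_j),\qquad D(t_j,C_j)\le y\delta^2,\qquad d_F(C_j,Q(t_j))\ge\delta\sqrt{ky}.$$
Let $B_j^+$ and $B_j^-$ be the parts of $C_j\setminus Q(t_j)$ and $Q(t_j)\setminus C_j$ which lie in $\{|U-t_j|\le w_n\}$. These $2J$ sets are disjoint. By (2.2), the parts left out have mass at most $K\delta L^{-4}$. Since also $|F(C_j)-t_j|\le y\delta^2$, we have, uniformly in $j$,
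$$p_j^\pm:=F(B_j^\pm)\ge(\tfrac12-o(1))\,\delta\sqrt{ky}.$$

Let $N_j^\pm$ be the number of observations in $B_j^\pm$. Let $E_j$ be the event that, for both signs,
$$\pm(N_j^\pm-np_j^\pm)\ge\sqrt{\lambda Lnp_j^\pm/3}.$$
First let the sample size be Poisson with mean $n$. The counts are then independent Poisson variables with means at least $n^{2/3}$. By Cramér's moderate deviation theorem, each of the two inequalities has probability $n^{-\lambda/6+o(1)}$, uniformly in $j$. So the probability that no $E_j$ occurs is at most $\exp(-n^{(1-\lambda)/3-o(1)})$. Conditioning on the sample size being $n$ multiplies this bound by at most $3\sqrt n$, which leaves it summable.

Hence almost surely, for large $n$, some $E_j$ occurs. By (5.1), the parts left out contribute at most $K\delta^2L^{-2}$ to $|(F_n-F)g_{t_j,C_j}|$. Therefore
$$M_n(\mathcal P(w_n))\ge Y_n(t_j,C_j)\ge\delta^2\big[(2\lambda/3)^{1/2}(ky)^{1/4}-y-o(1)\big].\tag{5.12}$$
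Use (5.9) and Lemma 5.3, and let $k\uparrow\kappa_*$ and $\lambda\uparrow1$.

*The sets.* The upper bound is Theorem 2.1(a). Let $\kappa_*>0$. By the lower bound just proved and Lemma 5.2, almost surely for large $n$ there is an $\alpha\in A$ with $Y_n(\alpha,Q_n(\alpha))\ge\delta^2/K$. Then $(F_n-F)g_{\alpha,Q_n(\alpha)}\ge\delta^2/K$, and (5.1) forces $d_F(Q_n(\alpha),Q(\alpha))\ge\delta/K$. □

**Proof of Theorem 3.2.** Errors of size $o_P(\delta^2/L)$ in $n^{-1/2}\|R_n\|_A$ do not affect the assertion. We call them negligible.

*Step 1: Gaussian approximation.* By Lemma 5.3, (5.11) and (5.12), we may replace $n^{-1/2}\|R_n\|_A$ by $M_n(\mathcal P(w_n))$. On $\mathcal P(w_n)$ we have $D(t,C)=-Fg_{t,C}$ and $Y_n(t,C)=F_ng_{t,C}$.

Among the functions $g_{t,C}$ with $(t,C)\in\mathcal P(w_n)$ and $D(t,C)\le K_0\delta^2$, choose a $1/n$-net $\mathcal N$ in $L^1(F)$ with $0\in\mathcal N$ and $|\mathcal N|\le n^K$. For each $g\in\mathcal N$ fix one such representation and call its level $t(g)$. By (5.1) and (5.8), replacing $M_n(\mathcal P(w_n))$ by $\max_{\mathcal N}F_ng$ causes a negligible error.

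We use the following case of Theorem 2.1 of Chernozhukov et al. (2016), with $b=1$, $q=4$ and $\eta=1/n$ in their notation. Consider at most $n^K$ functions from a fixed VC-type class with envelope 1, and suppose that $Fg^2\le\sigma^2$, where $1/n\le\sigma\le1$. Let $B(g)$ be arbitrary constants and $0<p<1$. Then $\max_g(B(g)+\nu_n(g))$ can be coupled with a copy of $\max_g(B(g)+W(g)-W(1)Fg)$ so that, outside an event of probability $K(p+1/n)$, the two differ by at most
$$K\big(Lp^{-1/4}n^{-1/4}+(\sigma^2L^2/p)^{1/3}n^{-1/6}\big).$$
Take $B(g)=n^{1/2}Fg$, $\sigma^2=K\delta$ and $p=1/L$. The bound is $O(n^{-1/4}L^{5/4})=o(n^{1/2}\delta^2/L)$. The term $W(1)Fg$ is $O_P(\delta^2)$ uniformly in $g$. So it suffices to study
$$Z=\max_{g\in\mathcal N}\big(Fg+n^{-1/2}W(g)\big).$$

*Step 2: independent blocks.* Divide $[0,1)$ into consecutive cells of length $2w_n$, and group their indices into residue classes modulo $\lceil L\rceil$. Let $\hat g$ be the maximizer in $Z$, with ties broken by a fixed order. For at least one residue class, $t(\hat g)$ lies in a cell of that class with probability at most $1/L$. Deleting the functions whose levels lie in these cells changes $Z$ with probability at most $1/L$.

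The remaining cells form at most $n^{1/3}$ blocks $I_j$, of length at most $\delta L^6$ and separated by gaps of length $2w_n$. The sets $S_j=\{\mathrm{dist}(U,I_j)<w_n\}$ are disjoint. Hence the variables
$$Z_j=\max_{t(g)\in I_j}\big(Fg+n^{-1/2}W(g1_{S_j})\big)$$
are independent.

If $t(g)\in I_j$, then (2.2) gives $F(g^21_{S_j^c})\le K\delta L^{-4}$. Since $|\mathcal N|\le n^K$, the largest of the omitted terms $n^{-1/2}|W(g1_{S_j^c})|$ is $O_P(\delta^2L^{-2})$. So we may replace $Z$ by $\max_jZ_j$.

Put $\beta=(3\kappa)^{1/3}/4$. Theorem 3.1 now implies
$$\max_jZ_j/(\beta\delta^2)\to1\quad\text{in probability.}\tag{5.13}$$
We discard the blocks which contain no level $t(g)$. We also discard those for which $Z_j$ is constant, and hence non-positive.

*Step 3: concavity.* Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$ and $\ell=\sqrt{2L/3}$. For $z>0$ define $\varphi_j(z)$ by
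$$P(Z_j>z\beta\delta^2)=\bar\Phi(\ell\varphi_j(z)).$$
The function $\varphi_j$ is non-decreasing. It is finite because $Fg\le0$ and $Z_j$ is not constant.

The inequality of Ehrhard (1983) states that, for a standard Gaussian measure $\mathsf G$, the function $\Phi^{-1}(\mathsf G(\cdot))$ is concave under Minkowski combinations of non-empty closed convex sets. As $Z_j$ is a convex function of a standard Gaussian vector, $\varphi_j$ is concave, and in particular continuous. This concavity is a known tool for Gaussian maxima; see, for example, Vijaykumar (2026).

By the Gaussian part of Lemma 5.1, the slicing which gave (5.10) applies to each $Z_j$. Taking $\varepsilon$ small there, we get $P(Z_j>z\beta\delta^2)\le Kn^{-\lambda/3}$ for every fixed $\lambda<z^{3/2}$, uniformly in $j$. Therefore
$$\liminf_{n\to\infty}\min_j\varphi_j(z)\ge z^{3/4}\qquad\text{for every }z>0.\tag{5.14}$$

Put $\Lambda_n(z)=\sum_j\bar\Phi(\ell\varphi_j(z))$. For $z\ge1/2$ the summands tend to zero uniformly. By independence,
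$$P\big(\max_jZ_j\le z\beta\delta^2\big)=\exp\{-(1+o(1))\Lambda_n(z)\}\tag{5.15}$$
uniformly in $z\ge1/2$. By (5.13), $\Lambda_n(1-\eta)\to\infty$ and $\Lambda_n(1+\eta)\to0$ for small $\eta>0$. So there are $z_n\to1$ with $\Lambda_n(z_n)=1$.

*Step 4: the limit.* Fix $x\ne0$ and put $z_n'=z_n(1+2x/L)$. We show that $\Lambda_n(z_n')\to e^{-x}$.

Let $z^-<z^+$ be the points $z_n,z_n'$ in increasing order. The indices with $\varphi_j(z^-)>1$ contribute at most $n^{1/3}\bar\Phi(\ell)\le1/\ell$ to each of $\Lambda_n(z^\pm)$, and can be ignored.

For the other indices, concavity gives, for fixed small $\eta>0$ and large $n$,
$$\frac{\varphi_j(1+\eta)-\varphi_j(z^-)}{1+\eta-z^-}\le\frac{\varphi_j(z^+)-\varphi_j(z^-)}{z^+-z^-}\le\frac{\varphi_j(z^-)-\varphi_j(1-\eta)}{z^--1+\eta}.$$
By (5.14) and $\varphi_j(z^-)\le1$, the left side is at least $((1+\eta)^{3/4}-1)/\eta-o(1)$. The right side is at most $(1-(1-\eta)^{3/4})/\eta+o(1)$. Since $\eta$ is arbitrary, the middle quotient tends to $3/4$, uniformly over these indices. By (5.14) and monotonicity, also $\varphi_j(z^\pm)\to1$ uniformly.

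Mills' ratio now yields, again uniformly,
$$\log\frac{\bar\Phi(\ell\varphi_j(z_n'))}{\bar\Phi(\ell\varphi_j(z_n))}=-\frac{\ell^2}2\big(\varphi_j(z_n')^2-\varphi_j(z_n)^2\big)+o(1)=-\frac{2L}3\cdot\frac34\cdot\frac{2x}L+o(1)=-x+o(1).$$
Summation over $j$ gives $\Lambda_n(z_n')\to e^{-x}$.

By (5.15), relation (1.5) holds with $m_n'=n^{1/2}z_n\beta\delta^2$ in place of $m_n$. The limit distribution function is continuous and strictly increasing, with $e^{-1}$-quantile 0. Hence $L(m_n/m_n'-1)\to0$, and the theorem follows. □

**Proof of Corollary 3.3.** Condition (A3) is immediate. Let $\bar\psi=\max_A\psi$ and $0<\varepsilon<1$. Since $\mu$ is monotone and continuously differentiable near $A$, there is a $w_0>0$ such that, for $t\in A$ and $F$-a.s.,
$$|1-\mu_t/f|\ge(1-\varepsilon)\bar\psi^{-1}\min\{|U-t|,w_0\}.$$
This gives (A2) with $\gamma=1$.

Over a set of mass $v\le2w_0$, the $F$-integral of $\min\{|U-t|,w_0\}$ is at least $v^2/4$. If $D(t,C)$ is small, then so is $d_F(C,Q(t))$ by (2.2), and we obtain
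$$D(t,C)\ge(1-\varepsilon)\,d_F(C,Q(t))^2/(4\bar\psi).$$
Thus $\kappa^*\le4\bar\psi$.

For the converse take $C=Q(t-w)\cup(Q(t+w')\setminus Q(t))$, with $w'$ determined by $\mathrm{Leb}(C)=V(t)$. As $w\downarrow0$ we have $w'\sim w$ and $d_F(C,Q(t))\sim2w$, while
$$D(t,C)=\int_{t-w}^{t+w'}|1-\mu_t/\mu_s|\,ds\sim w^2/\psi(t).$$
So $\kappa(t)\ge4\psi(t)$. Since $\psi$ is continuous, $\kappa_*\ge4\bar\psi$. □

**Proof of Proposition 4.1.** The level sets are compact, so the gradient is also non-zero on $\{f=\mu_t\}$ for $t$ near $A$. By the coarea formula,
$$H'(\mu)=-\mu\int_{\{f=\mu\}}\|\operatorname{grad}f\|^{-1}$$
is continuous and negative at these levels. By Corollary 3.3, (A2) holds with $\gamma=1$, and (A3) holds. Moreover $T_t$ is continuous in $t$, and $p_t(z)$ is positive and jointly continuous.

Let $\mathsf B$ be the unit ball. The sets of $\mathbb C$ with volume $V(t)$ are the sets $C=T_t(b+e^\Theta\mathsf B)$, with $b,\Theta$ as in Section 4. For them
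$$\mathrm{Leb}(C\Delta Q(t))=2\,\mathrm{Leb}(Q(t)\setminus C)\le2d_F(C,Q(t))/\mu_t.\tag{5.16}$$
Convex bodies which converge to $\mathsf B$ in measure also converge in the Hausdorff metric. Hence, by (2.2), $D(t,C)\to0$ forces $(b,\Theta)\to0$, uniformly in $t\in A$.

The radial function of $b+e^\Theta\mathsf B$ is $1+h(z)+O(\|(b,\Theta)\|^2)$. Also $f(T_t(\rho z))=\mu_t-(\rho-1)p_t(z)(1+o(1))$ as $\rho\to1$. Both $E|h(\zeta)|$ and $(Eh(\zeta)^2)^{1/2}$ are comparable to $\|(b,\Theta)\|$. Integration in polar coordinates therefore gives, uniformly as $(b,\Theta)\to0$,
$$d_F(C,Q(t))\sim d\,V(t)\mu_t\,E|h(\zeta)|,\qquad D(t,C)\sim\tfrac12d\,V(t)\,E[p_t(\zeta)h(\zeta)^2].\tag{5.17}$$
So $s(t,u)^2/u$ converges, uniformly on $A$, to the right side of (4.1). That function is continuous and positive, which proves the claim about $\kappa_*$ and $\kappa^*$.

For $d=1$ we have $h(z)=bz$ and $p_t(\pm1)=\frac12V(t)|f'(x_t^\pm)|$. Hence $\kappa(t)=8\mu_t^2/(|f'(x_t^-)|+|f'(x_t^+)|)$. □

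**Proof of Corollary 4.2.** By affine invariance, let $F$ be standard normal. The variable $\|X_1\|^2/2$ has density $\chi(y)=y^{d/2-1}e^{-y}/\Gamma(d/2)$. Let $y_t$ be its $t$-quantile. Then $\mu_t/f(x)=\exp(\|x\|^2/2-y_t)$.

Since $d\ge2$, $\chi$ is bounded, and (A2) holds on $(0,1)$ with $\gamma=1$. We have $|(\log\mu_t)'|=1/\chi(y_t)$, and $t(1-t)/\chi(y_t)$ is bounded. This gives (A3). As $p_t=2y_t\mu_t$, formula (4.1) reads $\kappa(t)=2\tau_d\chi(y_t)$. Hence $\kappa_*=2\tau_d\sup\chi$.

To bound $\kappa^*$, consider ellipsoids $C_i$ of volume $V(t_i)$ with $0<D_i:=D(t_i,C_i)=o(t_i^2(1-t_i)^2)$. Put $v_i=d_F(C_i,Q(t_i))$. Passing to subsequences, we have two cases.

Suppose first that $t_i$ stays away from 1. By (2.2) we have $v_i=o(t_i)$. Since $V(t)\ge t/\sup f$, (5.16) shows that $\mathrm{Leb}(C_i\Delta Q(t_i))=o(V(t_i))$. So $(b,\Theta)\to0$. Because $f(T_t(\rho z))=\mu_t\exp(-y_t(\rho^2-1))$, the expansions (5.17) are uniform for bounded $y_t$, including $y_t\to0$. Thus $\limsup v_i^2/D_i\le\kappa_*$.

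Suppose next that $t_i\to1$. Fix $\varepsilon>0$ and put $w=\sqrt{\varepsilon D_i}$. For large $i$ we have $w\le\varepsilon$, and $\chi(y_s)\le\varepsilon$ whenever $|s-t_i|\le w$. Then $|U(x)-t_i|>w$ implies $|\|x\|^2/2-y_{t_i}|\ge w/\varepsilon$, and so $|1-\mu_{t_i}/f(x)|\ge w/(2\varepsilon)$. It follows that $v_i\le2w+2\varepsilon D_i/w=4\sqrt{\varepsilon D_i}$. Hence $v_i^2/D_i\to0$. This proves $\kappa^*=\kappa_*$.

It remains to compute $\tau_2$. For $d=2$, $\mathcal H$ consists of the non-zero real trigonometric polynomials with frequencies 1 and 2. The cosine gives $\tau_2\ge8/\pi^2$. For general $h\in\mathcal H$, let $c_k$ be the Fourier coefficients of $\operatorname{sign}h$. By the Cauchy–Schwarz inequality,
$$(E|h|)^2\le2(|c_1|^2+|c_2|^2)\,Eh^2.$$
The function $c_0+2\sum_{k\ge1}c_kz^k$ maps the unit disc into the strip $\{|\mathrm{Re}\,z|<1\}$. Now take the boundary function equal to 1 on the arc $(-\phi,\phi)$ and to $-1$ elsewhere, where $2\phi/\pi-1=c_0$. Its Fourier coefficients are $2\sin(k\phi)/(\pi k)$, and the corresponding power series maps the disc conformally onto the strip. So the first series is subordinate to the second.

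By the theorem of Rogosinski (1943), if $\sum a_kz^k$ is subordinate to $\sum b_kz^k$, then $\sum_{k=1}^m|a_k|^2\le\sum_{k=1}^m|b_k|^2$ for every $m$. Therefore
$$|c_1|^2+|c_2|^2\le\frac4{\pi^2}\Big(\sin^2\phi+\frac{\sin^22\phi}4\Big)=\frac4{\pi^2}(1-\cos^4\phi)\le\frac4{\pi^2}.$$
Thus $\tau_2=8/\pi^2$ and $\kappa=16/\pi^2$, which gives the stated limit. □
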